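# Expert Complementarity in Adversarially Robust One-Stage Learning-to-Defer

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning-to-Defer (L2D) routes each input to a predictor or to one of several experts. On clean inputs the experts are substitutes, so a good panel can be chosen greedily and a large pool can be pruned cheaply. Existing robustness analyses keep the pool fixed. We ask what a set of experts is worth under attack, for the outcome-wise adversarial deferral loss and for the single-perturbation loss that it bounds. We show that, up to scale, the optimal risk can be any monotone function of the panel. A panel of $k$ experts can be perfect while no algorithm using subexponentially many (in $k$) risk estimates beats the empty panel, even if it may keep 99% of the pool. We also determine the exact worst-case cost of pruning. Each of $J$ experts can be worth a quarter of the data, against at most $1/J$ on clean inputs. Under the outcome-wise loss, consultation fees restore the $1/J$ rate, with a constant that we identify, but selection remains exponentially hard.

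## 1 INTRODUCTION

An L2D system either predicts or hands its input to an expert (Madras et al., 2018; Mozannar and Sontag, 2020). Before training one, someone must decide which experts to employ. On clean inputs this is a facility-location problem. Each input goes to its best available agent, so an additional expert helps less when others are present.

Montreuil et al. (2025b) study one-stage L2D under input perturbations. Their *outcome-wise* loss charges an example for every action that an adversary can reach from it. One example can therefore depend on several experts at once, although each query consults at most one.

Consider three equally likely inputs at $-2\gamma,0,2\gamma$, with labels $1,2,1$ and attack radius $\gamma$. Two free experts are both right on the middle input. Only the first is right on the left input, and only the second on the right input. The point $-\gamma$ needs the first expert and the point $\gamma$ needs the second. The optimal risk is $1/3$ with no expert, still $1/3$ with either one, and $0$ with both.

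We ask how far this effect goes: **how can the optimal adversarial risk depend on the set of available experts?** We make three contributions.

1. We show that monotonicity is the only scale-free constraint, and that every suitably smoothed monotone function occurs at full scale (Theorems 4.1 and 4.2).
2. We prove exponential lower bounds for panel selection, with a constant risk gap, both without fees and with a constant fee (Theorems 4.3 and 4.4).
3. We compute the worst-case cost of removing any given number of experts, and the sharp effect of fees on the value of one expert (Theorems 5.1 and 5.4).

## 2 RELATED WORK

**Multi-Expert L2D.** Consistent surrogates for a fixed pool are given by Verma et al. (2023) and Mao et al. (2024). Liu et al. (2026) show that additional experts can cause underfitting during training. Our subject is the optimal risk, which never increases when an expert is added. On clean inputs, the guarantees of Cornuéjols et al. (1977) and Nemhauser et al. (1978) apply to it.

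**Robustness in L2D.** Montreuil et al. (2025a) treat the two-stage setting. The closest work is Montreuil et al. (2025b), from which we take the one-stage model and loss; our proofs use none of its theorems. Neither paper compares panels, and we know of no earlier analysis of this question under attack. Without experts, Dai et al. (2023) and Gnecco Heredia et al. (2025) describe optimal robust risks through the overlaps of perturbation balls. Our constructions follow that viewpoint.

**Complements and Query Bounds.** Information sources can be complements when their signals are combined (Chen and Waggoner, 2016). Here, answers are never combined. Our selection bounds use the standard method of hiding a random set from a value oracle (Mirrokni et al., 2008; Feige et al., 2011); the new part is realizing such functions as deferral risks. Our four-dimensional example uses Lenz's pair of orthogonal circles (see Erdős, 1960).

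## 3 PRELIMINARIES

**Task and data.** Fix $K\ge2$ classes, $p\in[1,\infty]$ and $\gamma>0$. Write $\kappa=1-1/K$, and let $B(x)$ be the closed $\ell_p$ ball of radius $\gamma$ around $x\in\mathbb R^d$. An *instance* consists of a dimension $d$ and a law for the input $x$, the label $y$ and the expert outputs $m_1,\dots,m_J$. As in Montreuil et al. (2025b), perturbations do not change the expert outputs.

An action is a class or an expert. Class $a$ costs $\mu_a=\mathbf 1\{a\ne y\}$. Expert $j$ costs $\alpha_j\mathbf 1\{m_j\neq y\}+\beta_j\in[0,1]$. The pool has *fee* $\beta$ if each expert costs $\beta$ when right and $1$ when wrong. It is *free* if $\beta=0$.

**Robustness.** A policy $\pi$ is a Borel map from $\mathbb R^d$ to the actions. Writing $\mu_a$ for the cost of any action $a$, the outcome-wise and single-perturbation losses are

$$
\ell^{\Sigma}(\pi)=\sum_{a\in\pi(B(x))}\mu_a,\qquad
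\ell^{\max}(\pi)=\max_{a\in\pi(B(x))}\mu_a .
$$

We call the actions in $\pi(B(x))$ *reachable*. Expectations are taken under the completed law.

**Definition 3.1 (Risk Profile).** For a *panel* $S\subseteq[J]$, let $R^\Sigma(S)$ and $R^{\max}(S)$ be the infima of the expected losses over policies that use only classes and experts in $S$. A statement about $R$ holds for each of the two. The *marginal value* of expert $j$ is $\Delta_j=R([J]\setminus\{j\})-R([J])$.

Profiles are nonincreasing. They are bounded by $\kappa$, as the best constant prediction shows.

**The clean case.** For $\gamma=0$, the optimal policy picks the available action of least conditional cost at each $x$. The gain $R(\emptyset)-R(S)$ is then monotone and submodular. Greedy selection obtains a $1-1/e$ fraction of the best gain of $k$ experts from $O(kJ)$ risk evaluations (Nemhauser et al., 1978). With fee $\beta<\kappa$, removing $r$ random experts costs at most $(\kappa-\beta)r/J$ on average, because the best action at $x$ is removed with probability at most $r/J$.

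All instances constructed below have finite support and deterministic labels. Their clean Bayes risk is therefore zero.

## 4 ATTACKS TURN EXPERTS INTO COMPLEMENTS

### 4.1 Attainable Profiles

Our first result gives a large family of profiles in closed form.

**Theorem 4.1 (Smoothed Monotone Profiles).** *Let $\varphi:2^{[J]}\to[0,1]$ be nondecreasing. Let $E\subseteq[J]$ contain each expert independently with probability $1/K$. There is an instance with free experts such that*

$$
R(S)=\kappa\,\mathbb E\,\varphi(E\setminus S)\qquad\text{for every }S\subseteq[J].
$$

The proof is in Appendix A.2. The set $E$ records which experts are right on an example, and $\varphi$ specifies which combinations of missing experts leave it unprotected. Without the smoothing, every monotone function still occurs, at a smaller scale.

**Theorem 4.2 (Arbitrary Monotone Profiles).** *Every nonincreasing $\psi:2^{[J]}\to[0,1/(J+1)]$ is the profile $R$ of an instance with free experts. For $J\ge2$, this fails if $1/(J+1)$ is replaced by any number greater than $1/J$.*

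We prove this in Appendix A.3. Beyond what monotonicity implies, no scale-invariant relaxation of submodularity survives an attack.

### 4.2 Selecting a Panel

A selection procedure typically trains a system for each candidate panel and estimates its risk. We model this by an oracle of *tolerance* $\tau$, which answers a query $S$ with a number within $\tau$ of $R(S)$. The algorithm may be adaptive and randomized.

**Theorem 4.3 (Selection without Fees).** *Let $0<\eta<1$, $1\le k\le J$ and $\tau=e^{-\eta k/(12K)}$. Consider an algorithm that makes at most $1/\tau$ queries and returns a panel $\widehat S$ with $|\widehat S|\le(1-\eta)J$. There are an instance with free experts and an oracle of tolerance $\tau$ such that some panel of $k$ experts has risk $0$, while*

$$
R(\widehat S)\ge\kappa-2\tau\quad\text{with probability at least }1-2\tau .
$$

Since $R(\emptyset)\le\kappa$, the returned panel gains almost nothing over having no experts. This holds even though it may be far larger than the perfect panel.

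With a positive fee, the outcome-wise loss discourages policies that reach many experts. This does not make selection easy.

**Theorem 4.4 (Selection with Fees).** *Let $0<\beta<1/4$, $7\le k\le J$ and $\tau=e^{-\beta k/6}$. Consider an algorithm that makes at most $1/\tau$ queries to $R^\Sigma$ and returns $\widehat S$. There are an instance with fee $\beta$ and an oracle of tolerance $\tau$ such that $R^\Sigma(\emptyset)=1/2$, some panel of $k$ experts has risk at most $2\beta$, and*

$$
R^\Sigma(\widehat S)\ge\frac12-\frac{k|\widehat S|}{12J}-\tau\quad\text{with probability at least }1-2\tau .
$$

For example, take $\beta=0.05$ and $k=\lceil J^{1/3}\rceil$. The hidden panel reduces the risk from $0.5$ to at most $0.1$. An algorithm that makes polynomially many queries and keeps $\sqrt J$ experts gains only $o(1)$. Both theorems are proved in Appendix A.4.

## 5 PRUNING A POOL WITH GUARANTEES

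### 5.1 The Exact Cost of Pruning

Attacks do leave some constraints at full scale, because the queries of removed experts can be sent to a single substitute. That substitute can be a random class or a random remaining expert. We show that the better of these two rules is optimal in the worst case.

Fix $1\le r<J$, a set $D\subseteq[J]$ of size $r$, and $i\notin D$. Define

$$
\Gamma_{J,K,r}=\max_{E}\ \min\Big\{\kappa\Pr(E\cap D\ne\emptyset),\ \Pr(E\cap D\ne\emptyset,\ i\notin E)\Big\},
$$

where $E$ ranges over random subsets of $[J]$ with a permutation-invariant law. This is a linear program in the distribution of $|E|$.

**Theorem 5.1 (Cost of Pruning).** *For every instance, the average of $R([J]\setminus D)-R([J])$ over all sets $D$ of size $r$ is at most $\Gamma_{J,K,r}$. There is an instance with free experts in which $R([J])=0$ and $R([J]\setminus D)=\Gamma_{J,K,r}$ for every such $D$.*

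**Corollary 5.2 (Explicit Values).** *For odd $J\ge3$, we have $\Gamma_{J,K,1}=(J+1)/(4J)$. In general,*

$$
0\le\Gamma_{J,K,r}-\max_{0\le q\le\kappa}q(1-q^r)\le\frac{r(r+1)}{2J}.
$$

The proofs are in Appendix A.5. Unlike the clean cost, this cost does not vanish as the pool grows. In a perfect pool of any size, losing *any one* expert can cost $1/4$. Losing any $r$ experts can cost $\kappa-\varepsilon$, for an $r$ that depends only on $K$ and $\varepsilon$.

The single-expert effect already appears in four dimensions.

**Proposition 5.3 (Low Dimension).**

*(i) If $d=1$, every instance satisfies $\sum_j\Delta_j\le1$.*

*(ii) Let $p=2$ and let $J\ge3$ be odd. Some instance in $\mathbb R^4$ with free experts has $\Delta_j=(J+1)/(4J)$ for all $j$. With any fee $\beta\le1/3$, the same instance has $\Delta_j\ge(1-\beta)/4$ for all $j$ under $\ell^{\max}$.*

We prove this in Appendix A.6.

### 5.2 Consultation Fees

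Fees do not restore cheap pruning under the single-perturbation loss, by Proposition 5.3(ii). They do under the outcome-wise loss.

**Theorem 5.4 (Marginal Values with Fees).** *Let $0<\beta<\kappa$, and suppose that every expert always costs at least $\beta$. Under $\ell^\Sigma$,*

$$
\sum_{j=1}^J\Delta_j\le\frac{\kappa}{\beta}\,(\kappa-\beta).
$$

*For each $\varepsilon>0$ and all sufficiently large $J$, some instance with fee $\beta$ has $\Delta_j\ge(1-\varepsilon)\kappa(\kappa-\beta)/(\beta J)$ for all $j$.*

The proof is in Appendix A.7. The attack multiplies the clean bound $\kappa-\beta$ by exactly $\kappa/\beta$.

**Remark.** The two losses can disagree about who is dispensable. Take the instance of Proposition 5.3(ii) with a fixed fee $0<\beta\le1/3$. The outcome-wise loss values the average expert at $O(1/J)$. Yet removing any expert raises the optimal single-perturbation risk by at least $(1-\beta)/4$.

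## 6 CONCLUSION

Under attack, experts can be complements to an essentially arbitrary degree. We showed that this makes panel selection from risk estimates exponentially hard, determined the worst-case cost of pruning, and identified how fees separate the two adversarial losses.

These are worst-case results about classification with unrestricted policies, and we report no experiments. The query bounds do not cover algorithms that inspect the data directly. Apart from Proposition 5.3, the constructions use dimensions that grow quickly with $J$. We have not determined the worst-case marginal values in dimensions two and three, or for $\ell_\infty$ in a fixed dimension above one.

## A Appendix

### A.1 Definitions and Auxiliary Lemmas

Policies act on all of $\mathbb R^d$, so we must control every overlap between balls.

**Lemma A.1 (Prescribed Overlaps).** *Take finitely many disjoint finite sets, called clusters. For each ordered pair of distinct clusters, fix $A_{CC'}\subseteq C$. For some $d$, their elements can be placed at distinct points $x_u\in\mathbb R^d$ so that, for all $C\ne C'$:*

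*(a) the balls $B(x_u)$ with $u\in A_{CC'}\cup A_{C'C}$ share a point $z_{CC'}=z_{C'C}$;*

*(b) if $u\in C\setminus A_{CC'}$ and $u'\in C'$, then $B(x_u)\cap B(x_{u'})=\emptyset$.*

*Proof.* Assume there are $N\ge2$ clusters. We first find centres $o_C$ at mutual distance $2\gamma$ with two properties. The norm is differentiable at each $o_C-o_{C'}$, with gradient $g_{CC'}$. For each $C$, the vectors $(g_{CC'})_{C'\ne C}$ are linearly independent.

For $p=\infty$, use one coordinate for each unordered pair of clusters. In that coordinate, give the two centres the values $\gamma$ and $-\gamma$, and all other centres the value $0$. For fixed $C$, the gradients are signed basis vectors in distinct coordinates.

For $p<\infty$, use one coordinate for each bijection $\sigma$ from the clusters to $[N]$, and set $o_C(\sigma)=c\,\sigma(C)$. The distances are equal by symmetry, and we choose $c>0$ to make them $2\gamma$. No coordinate of $o_C-o_{C'}$ vanishes, so the gradient exists and $g_{CC'}(\sigma)$ has the sign of $\sigma(C)-\sigma(C')$. Given coefficients $\lambda_{C'}$, not all zero, choose $\sigma$ with $\sigma(C')<\sigma(C)$ exactly when $\lambda_{C'}>0$. Then $\sum_{C'}\lambda_{C'}g_{CC'}(\sigma)>0$, which proves independence.

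For $u\in C$, choose $\xi_u$ such that $\langle g_{CC'},\xi_u\rangle$ equals $-1$ if $u\in A_{CC'}$ and $2$ otherwise. Put $x_u=o_C+t\xi_u$ and $z_{CC'}=(o_C+o_{C'})/2$. For $u\in A_{CC'}$,

$$
\|x_u-z_{CC'}\|_p=\gamma-t+o(t),
$$

which gives (a) for small $t>0$. The gradients have dual norm one, and $g_{C'C}=-g_{CC'}$. For $u,u'$ as in (b), it follows that

$$
\|x_u-x_{u'}\|_p\ge\langle g_{CC'},x_u-x_{u'}\rangle\ge2\gamma+2t-t>2\gamma .
$$

Both conclusions hold with strict inequalities, so a small perturbation makes the points distinct. ∎

**Definition A.2 (Layout).** Fix $2\le Q\le K$ and a family $\mathcal T\subseteq2^{[J]}$. The $(Q,\mathcal T)$-layout has one cluster for each $v\in\mathbb Z_Q^{\mathcal T}$, with label

$$
y(v)=1+\Big(\sum_T v_T\bmod Q\Big).
$$

Cluster $v$ contains a *site* $(v,E)$ for each $E\subseteq[J]$. At this site, exactly the experts in $E$ are right.

A *$T$-line* consists of $Q$ clusters that differ only in coordinate $T$; their labels are distinct. For distinct $v,v'$ on a $T$-line, let $A_{vv'}=\{(v,E):T\subseteq E\}$, and call $z_{vv'}$ a *$T$-contact* of both clusters. All other sets $A_{vv'}$ are empty. Place the sites using Lemma A.1. Unless stated otherwise, $v$ is uniform and independent of $E$.

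Lemma A.1 also places finitely many layouts together with no overlaps between them. The profile of such a mixture is the corresponding mixture of profiles.

**Lemma A.3 (A Policy for Each Panel).** *Fix a layout, a panel $S$, and an action $a$ available to $S$. Some policy for $S$ has the following property. From $(v,E)$, it reaches only $y(v)$, experts in $E\cap S$, and, if $E\setminus S$ contains a member of $\mathcal T$, possibly $a$.*

*Proof.* Consider the sites whose balls contain $z$. If there are none, predict class $1$. If they belong to one cluster, predict its label.

Otherwise, by Lemma A.1(b), their clusters pairwise differ in exactly one coordinate. They therefore lie on one $T$-line. Again by (b), each of these sites satisfies $T\subseteq E$. Defer to the least member of $T\cap S$ if there is one, and otherwise use $a$. ∎

For any policy and any $T$-line, the following dichotomy holds.

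> $(\ast)$ Either every cluster on the line has a $T$-contact whose action is not its label, or $Q-1$ of the clusters have a wrong class at a $T$-contact.

Indeed, if one cluster has its own label at all its $T$-contacts, that label is wrong for the other clusters.

Let $\chi_T(v,E)$ indicate that $T\subseteq E$ and that some $T$-contact of $v$ carries an action that is wrong for $(v,E)$.

**Lemma A.4 (Charging Bound).** *Consider a $(K,\mathcal T)$-layout with free experts and a panel $S$. Let $w_T(E)\ge0$ satisfy $\sum_Tw_T(E)\le1$, with $w_T(E)=0$ unless $T\subseteq E$. Put*

$$
W_T=\mathbb E\,w_T(E),\qquad W'_T=\min_{i\in S}\mathbb E\big[w_T(E)\mathbf 1\{i\notin E\}\big],
$$

*with $W_T'=W_T$ if $S=\emptyset$. Then $R(S)\ge\sum_T\min\{\kappa W_T,W'_T\}$.*

*Proof.* At every site, $\ell^\Sigma\ge\ell^{\max}\ge\sum_Tw_T\chi_T$. For a fixed cluster, the mean of $w_T\chi_T$ is at least $W_T$ if a $T$-contact carries a wrong class. It is at least $W'_T$ if a $T$-contact carries an expert. Since $W'_T\le W_T$, $(\ast)$ shows that the average over each $T$-line is at least $\min\{\kappa W_T,W'_T\}$. The $T$-lines partition the clusters, so summing over $T$ proves the claim. ∎

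### A.2 Proof of Theorem 4.1

By mixing the level sets of $\varphi$, we may assume that it takes values in $\{0,1\}$. Use the $(K,\mathcal T)$-layout with $\mathcal T=\varphi^{-1}(1)$, and draw $E$ as in the theorem. A set $F$ contains a member of $\mathcal T$ exactly when $\varphi(F)=1$.

Apply Lemma A.3 and average over the $K$ choices of a class $a$. This gives $R(S)\le\kappa\,\mathbb E\varphi(E\setminus S)$.

For the reverse inequality, take $w_T(E)=\mathbf 1\{E\setminus S=T\}$. Since $E\cap S$ is independent of $E\setminus S$, we have $W'_T=\kappa W_T$ whenever $S\neq\emptyset$. Lemma A.4 gives

$$
R(S)\ge\kappa\sum_TW_T=\kappa\,\mathbb E\varphi(E\setminus S).\qquad∎
$$

### A.3 Proof of Theorem 4.2

**Construction.** By mixing level sets, it suffices to realize $\psi(S)=\mathbf 1\{S\in\mathcal B\}/(J+1)$ for a family $\mathcal B$ closed under subsets. If $\mathcal B$ is empty, use a single example. If $\mathcal B=\{\emptyset\}$, use two overlapping balls with different labels and masses $1/(J+1)$ and $J/(J+1)$, with all experts right.

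Otherwise, use the $(2,\mathcal T)$-layout with $\mathcal T=\{[J]\setminus S:S\in\mathcal B\}$. Keep the site $E=[J]$ in each cluster of label $1$. Keep the $J$ sites $E=[J]\setminus\{i\}$ in each cluster of label $2$. Give all kept sites equal mass.

If $S\notin\mathcal B$, then $S$ meets every member of $\mathcal T$, so $R(S)=0$ by Lemma A.3. For every $S$, the constant prediction $2$ gives $R(S)\le1/(J+1)$.

Now let $S\in\mathcal B$ be nonempty, and put $T=[J]\setminus S$. Each $T$-line has $J+1$ kept sites. Its contact lies in the ball of the label-$1$ site and in the balls of the label-$2$ sites indexed by $i\in S$. Every available action is wrong for at least one of these sites. Hence $R(S)\ge1/(J+1)$. The same bound for $S=\emptyset$ follows by monotonicity.

**Limit on the scale.** We show that, for free experts,

$$
R(\{i,j\})=0\ \text{ for all }i\ne j\quad\Longrightarrow\quad\sum_iR(\{i\})\le1 .
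$$

This excludes the profile $t\,\mathbf 1\{|S|\le1\}$ for $t>1/J$.

Choose policies $\pi_{ij}$ for the pairs, each with risk at most $\varepsilon$. Let $G$ be the event that all of them have zero loss. Then $\Pr(G^c)\le J^2\varepsilon$.

Define a policy $\pi_i$ as follows. If some $\pi_{ij}(z)$ is a class or expert $i$, copy the first such action. Otherwise defer to $i$. In the latter case $\pi_{ij}(z)$ is expert $j$ for every $j\ne i$, so all these experts are right on any example in $G$ whose ball contains $z$.

On $G$, the loss of $\pi_i$ is thus at most the indicator that $i$ is the only wrong expert. These indicators sum to at most one. Off $G$, the loss is at most $K+1$. Letting $\varepsilon\to0$ proves the implication. ∎

### A.4 Proofs of Theorems 4.3 and 4.4

We use two standard tail bounds (see Hoeffding, 1963). If $X$ is binomial or hypergeometric with mean at most $\mu$, then $\Pr(X\ge2\mu)\le e^{-\mu/3}$. If $X$ is binomial with mean at least $\mu$, then $\Pr(X\le\mu/2)\le e^{-\mu/8}$.

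**Hiding a panel.** Let $P$ be a uniform $k$-subset of $[J]$. Suppose that profiles $R_P$ and a fixed function $R_0$ satisfy

$$
\Pr_P\big(|R_P(S)-R_0(S)|>\tau\big)\le\tau^2\qquad\text{for every }S. \tag{1}
$$

Let the oracle answer $R_0(S)$ whenever that is within tolerance, and $R_P(S)$ otherwise. Fix the algorithm's random seed and run it on the answers $R_0$. Its queries and output form at most $1/\tau+1$ sets, none depending on $P$.

By (1), with probability at least $1-2\tau$, the real run is identical and

$$
R_P(\widehat S)\ge R_0(\widehat S)-\tau. \tag{2}
$$

After averaging over the seed, some fixed $P$ satisfies (2) with at least this probability. It remains to construct profiles satisfying (1).

**Proof of Theorem 4.3.** Put $L=\eta J/(2K)$. Apply Theorem 4.1 to

$$
\varphi_P(F)=\mathbf 1\{|F|\ge L,\ F\cap P\ne\emptyset\}.
$$

The resulting profile has $R_P(P)=0$. Set $R_0(S)=\kappa\Pr(|E\setminus S|\ge L)$. Then

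$$
0\le R_0(S)-R_P(S)\le\min\big\{\Pr(|E\setminus S|\ge L),\ \kappa^{|P\setminus S|}\big\}.
$$

If $J-|S|\le\eta J/4$, the first term is at most $e^{-L/6}\le\tau$. Otherwise, Maclaurin's inequality gives

$$
\mathbb E_P\,\kappa^{|P\setminus S|}\le\Big(1-\frac{J-|S|}{JK}\Big)^k\le\tau^3 .
$$

Markov's inequality now proves (1).

If $|S|\le(1-\eta)J$, then $|E\setminus S|$ has mean at least $2L$. Hence $R_0(S)\ge\kappa-e^{-L/4}\ge\kappa-\tau$. Combining this with (2) proves the theorem. ∎

**Proof of Theorem 4.4.** Take the $(2,\mathcal T)$-layout with $\mathcal T=\{\{i\}:i\in P\}$, fee $\beta$, and $E$ a uniform two-element subset of $P$. Let $G_P$ be its outcome-wise profile. We have $G_P\le1/2$, and Lemma A.3 gives $G_P(P)\le2\beta$.

*Step 1: $G_P(S)=1/2$ whenever $|S\cap P|\le2\beta k$.*

Let $(w_i(E))_i$ be the uniform distribution on $E\setminus S$ if this set is nonempty, and on $E$ otherwise. Fix a policy. For each $i\in E$, charge the site $(v,E)$ according to the action at its unique $\{i\}$-contact:

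- $0$ for the correct class;
- $w_i(E)$ for a wrong class;
- $\beta/2$ for a right expert;
- $\beta/2+(1-\beta)w_i(E)$ for a wrong expert.

The two charges sum to at most the site's loss. Indeed, the weights sum to one, and the loss is at least

$$
\mathbf 1\{\text{a wrong class is reachable}\}+\beta\,\mathbf 1\{\text{an expert is reachable}\}+(1-\beta)\mathbf 1\{\text{a wrong expert is reachable}\}.
$$

Consider the two clusters on an $\{i\}$-line. We claim that their mean charges for $i$ sum to at least $\mathbb Ew_i$. This is immediate if the contact carries a class. If it carries an expert $e\in S$, the sum is

$$
\beta\Pr(i\in E)+2(1-\beta)\,\mathbb E\big[w_i\mathbf 1\{e\notin E\}\big]. \tag{3}
$$

For $i\in S$, the first term suffices, because

$$
\mathbb Ew_i=\frac12\Pr(i\in E)\,\frac{|S\cap P|-1}{k-1}\le\beta\Pr(i\in E).
$$

For $i\notin S$, we have $e\ne i$, and $w_i\in[1/2,1]$ whenever $i\in E$. Therefore

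$$
\mathbb E\big[w_i\mathbf 1\{e\in E\}\big]\le\frac{\Pr(i\in E)}{k-1}\le\frac13\,\mathbb Ew_i .
$$

The second term of (3) is then at least $2\cdot\frac34\cdot\frac23\,\mathbb Ew_i=\mathbb Ew_i$. This proves the claim. The risk is consequently at least $\frac12\sum_i\mathbb Ew_i=\frac12$.

*Step 2: adding decoys.*

Let $H\subseteq[J]$ contain each expert independently with probability $\theta=k/(6J)$. Mix copies of the layout indexed by $H$. In copy $H$, make all experts of $H$ right everywhere, without changing the geometry.

If $S\cap H=\emptyset$, this copy has risk $G_P(S)$. Otherwise its risk is exactly $\beta$. Always deferring to a member of $S\cap H$ gives the upper bound. For the lower bound, a site's loss is at least the average cost of the actions at its two contacts. At any contact, the costs for sites on opposite sides sum to at least $\min\{1,2\beta\}=2\beta$.

Writing $u=(1-\theta)^{|S|}$, the mixture therefore has profile

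$$
R_P(S)=\beta(1-u)+u\,G_P(S).
$$

In particular, $R_P(\emptyset)=1/2$ and $R_P(P)\le2\beta$.

*Step 3: hiding $P$.*

Put $R_0(S)=\beta(1-u)+u/2$. If $|S|\ge\beta J$, then $|R_P(S)-R_0(S)|\le u\le\tau$. If $|S|<\beta J$, Step 1 shows that the two values agree unless $|S\cap P|>2\beta k$. That event has probability at most $e^{-\beta k/3}=\tau^2$.

Thus (1) holds. Finally, $R_0(S)\ge\frac12-\theta|S|/2$, and (2) completes the proof. ∎

### A.5 Proofs of Theorem 5.1 and Corollary 5.2

**Upper bound.** Fix a policy for the full pool, and let $E$ be its set of reachable experts at a random example. Replace every use of an expert in $D$ by one action $a$.

The loss is unchanged if $E\cap D=\emptyset$. Otherwise it increases by at most $\mu_a$, and it does not increase if $a$ was already reachable. A uniform class therefore increases the risk by at most $\kappa\Pr(E\cap D\ne\emptyset)$ on average. An expert $i\notin D$ increases it by at most $\Pr(E\cap D\ne\emptyset,\ i\notin E)$.

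Averaging over $D$ and $i$ is equivalent to permuting $E$ uniformly at random. The smaller of the two averages is thus at most $\Gamma_{J,K,r}$. Take the infimum over the original policy.

**Attainment.** Use the $(K,\mathcal T)$-layout in which $\mathcal T$ consists of all singletons, and give $E$ a law attaining $\Gamma_{J,K,r}$. Lemma A.3 gives $R([J])=0$.

For $S=[J]\setminus D$, take $w_{\{j\}}(E)=1/|E\cap D|$ when $j\in E\cap D$, and zero otherwise. By permutation invariance, for $j\in D$ and $i\notin D$,

$$
W_{\{j\}}=\frac1r\Pr(E\cap D\ne\emptyset),\qquad
W'_{\{j\}}=\frac1r\Pr(E\cap D\ne\emptyset,\ i\notin E).
$$

Lemma A.4 gives $R([J]\setminus D)\ge\Gamma_{J,K,r}$ for every $D$. The upper bound on their average forces equality. ∎

**Proof of Corollary 5.2.** For $r=1$ and $|E|=s$, the two terms defining $\Gamma$ are $\kappa s/J$ and $s(J-s)/(J(J-1))$. For odd $J$, the second is at most $(J+1)/(4J)$. It attains this value at $s=(J+1)/2$, where the first is no smaller.

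For general $r$, omitting each expert independently with probability $q\le\kappa$ gives $\Gamma_{J,K,r}\ge q(1-q^r)$.

Conversely, put $q=1-|E|/J$. Sampling $r+1$ indices with or without replacement changes any probability by at most $r(r+1)/(2J)$. Up to this error, the two terms are $\kappa\,\mathbb E(1-q^r)$ and $\mathbb E[q(1-q^r)]$. Both integrands are concave on $[0,1]$. By Jensen's inequality, with $\bar q=\mathbb Eq$, their minimum is at most

$$
\min\{\kappa,\bar q\}(1-\bar q^{\,r})\le\max_{0\le q\le\kappa}q(1-q^r).\qquad∎
$$

### A.6 Proof of Proposition 5.3

**(i)** Fix a policy $\pi$ and an expert $j$. At a point $z$ assigned to $j$, let

$$
\lambda(z)=\sup\{z'<z:\pi(z')\text{ is not expert }j\}.
$$

Replace the action at $z$ as follows.

- If $\lambda(z)=-\infty$, use class $1$.
- If $\pi(\lambda(z))$ is not expert $j$, use that action.
- Otherwise, use the first action other than $j$ that occurs arbitrarily close to $\lambda(z)$ on its left. One exists because there are finitely many actions.

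The new policy is Borel, since $\lambda$ is monotone.

Consider a ball with left endpoint $l$ and a modified point $z$ in it. The replacement action was already reachable unless $\pi$ uses $j$ throughout $[l,z]$. All such points $z$ have $\lambda(z)=\lambda(l)$, so they receive the same replacement. The loss therefore increases by at most $\mathbf 1\{\pi(l)\text{ is expert }j\}$. Sum over $j$ and take the infimum over $\pi$.

**(ii)** Put $s=(J+1)/2$ and $n=\binom Js$. Choose distinct angles $\theta_A\in[0,2\pi)$ for the $s$-subsets $A$ of $[J]$, and set

$$
u_A=\sqrt2\,\gamma(\cos\theta_A,\sin\theta_A,0,0),\qquad
v_A=\sqrt2\,\gamma(0,0,\cos\theta_A,\sin\theta_A).
$$

Give these $2n$ points equal mass, with label $1$ at $u_A$ and label $2$ at $v_A$. At both points, exactly the experts in $A$ are right.

Each $u_A$ is at distance $2\gamma$ from each $v_{A'}$, so their balls meet only at the midpoint. Different pairs have different midpoints. Hence each midpoint lies in exactly two balls, and no other point lies in balls of both labels.

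Any two $s$-sets intersect. Defer at each midpoint to an expert in $A\cap A'$, and predict the local label elsewhere. This gives $R([J])=0$ for free experts, and $R^{\max}([J])\le\beta$ with fee $\beta$.

Now remove expert $j$. For each $A\ni j$, pair $u_A$ with $v_{A'}$, where $A'=([J]\setminus A)\cup\{j\}$. These are $ns/J$ disjoint pairs, and no remaining action is right for both members of a pair. A fraction at least $s/(2J)=(J+1)/(4J)$ of the examples therefore pays at least $1$. For free experts, Theorem 5.1 and Corollary 5.2 force equality.

Finally, let $0<\beta\le1/3$. If some example has zero loss, its label is predicted on its whole ball. Every example of the other label then pays $1$, and the risk is at least $1/2$. Otherwise every example pays at least $\beta$, and at least a quarter pay $1$. In either case the risk is at least $\beta+(1-\beta)/4$, because this quantity is at most $1/2$. ∎

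### A.7 Proof of Theorem 5.4

**Upper bound.** Take a policy with outcome-wise risk at most $R^\Sigma([J])+\delta$, and let $E$ be its set of reachable experts. Each of them costs at least $\beta$, so $\beta\,\mathbb E|E|\le\kappa+\delta$.

Replace expert $j$ by a uniform class. On examples with $j\in E$, this saves at least $\beta$ and adds at most $\kappa$ on average. Other examples are unaffected. Thus

$$
\Delta_j\le(\kappa-\beta)\Pr(j\in E)+\delta .
$$

Sum over $j$ and let $\delta\to0$.

**Sharpness.** Fix $1\le\bar s<\kappa/\beta$. Let $|E|$ take values in $\{\lfloor\bar s\rfloor,\lceil\bar s\rceil\}$ with mean $\bar s$, and let $E$ be uniform given its size. Use the $(K,\mathcal T)$-layout with all singletons and fee $\beta$. Lemma A.3 gives $R^\Sigma([J])\le\beta\bar s$.

Fix a policy that does not use $j$, and define

$$
w_j(E)=\mathbf 1\{j\in E\},\qquad
w_i(E)=\frac{\mathbf 1\{i\in E,\ j\notin E\}}{|E|}\quad(i\ne j).
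$$

These weights sum to one. Right experts and wrong actions contribute separately to the outcome-wise loss. Hence, at the site $(v,E)$,

$$
\ell^\Sigma\ge\sum_{i\in E}\Big(\beta\,\mathbf 1\{\text{expert }i\text{ is used at an }\{i\}\text{-contact of }v\}+w_i(E)\chi_{\{i\}}(v,E)\Big).
$$

We average each term over $E$, with $J\to\infty$ and $\bar s$ fixed.

For $i\ne j$, the mean is at least $\beta\bar s/J$ if an $\{i\}$-contact carries expert $i$. If one carries a wrong class or another expert, the mean is at least

$$
\frac1J\,\mathbb E\,\frac{(J-|E|)(J-|E|-1)}{(J-1)(J-2)}=\frac{1-o(1)}{J}.
$$

Since $\beta\bar s<\kappa$, $(\ast)$ shows that every $\{i\}$-line has average at least $\beta\bar s/J$ for large $J$.

For $i=j$, the mean is $\bar s/J$ if a contact carries a wrong class. It is at least $(1-o(1))\bar s/J$ if a contact carries an expert. By $(\ast)$, every $\{j\}$-line has average at least $\kappa\bar s/J$ for large $J$.

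Summing over $i$ gives

$$
R^\Sigma([J]\setminus\{j\})\ge\frac{(J-1)\beta\bar s+\kappa\bar s}{J}=\beta\bar s+\frac{(\kappa-\beta)\bar s}{J}.
$$

Therefore $\Delta_j\ge(\kappa-\beta)\bar s/J$ for every $j$. Choosing $\bar s\ge(1-\varepsilon)\kappa/\beta$ completes the proof. ∎
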